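# Variance-Based Proof of Traveling-Wave Stability in Signed Oscillator Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of oscillators can sustain a traveling wave when its coupling weights are matched to the desired phase lags. Chen, Chen, Gong, Fan and Xu proved that one asymmetric, signed rule does so stably on every fully connected network with more than four nodes. Their proof, like the shorter one now available from the theory of circulant networks, computes the eigenvalues of a Jacobian and then appeals to linearized stability. Here we prove the theorem, for the same rule, by differentiating the variance of the phase errors along the nonlinear flow. The asymmetric part of the coupling cancels to leading order and leaves a sum of squares. The argument uses no matrix, Fourier transform, evaluated trigonometric sum or stability theorem. A separate short calculation recovers the exact decay rate and gives a basin of attraction whose Euclidean radius is independent of network size.

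## 1 Introduction

Traveling waves coordinate the segments of a swimming lamprey, the legs of a centipede and the rhythm generators of robots modeled on such animals [1]. These bodies differ widely in their number of units. Can one interaction rule produce a stable wave at every size, and what is the simplest reason that it can?

Chen et al. [2] answered the first question for the reduced phase model of their Swarm-Inspired Emergent Synchronizer (SIES). Their Theorem 1 states that a single asymmetric function of the desired phases generates the wave $\theta_i=2\pi(i-1)/N$ for all $N>4$. Their proof shows that this wave is locally orbitally stable under the rule

$$
e_{ij}=A(\theta_i,\theta_j)=\cos(\theta_j-\theta_i)+\sin(\theta_j-\theta_i). \tag{1}
$$

Two established approaches lead to results of this kind. The spectral approach linearizes about the wave and diagonalizes the circulant Jacobian [3]. It is the one taken in [2], where each eigenvalue is evaluated by geometric sums and a division into cases. The shortest proof we know from the literature uses instead the criterion of Pouradier Duteil, Poyato and Reynolds for signed circulant networks [4, Theorem 1]. Applied to (1), their formula reduces to

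$$
\operatorname{Re}\lambda_k=-\frac1{N-1}\sum_{m=1}^{N-1}\cos^2\frac{2\pi m}{N}\Bigl(1-\cos\frac{2\pi km}{N}\Bigr). \tag{2}
$$

This removes the cases. The Jacobian and its diagonalization remain, and nonlinear stability still requires factoring out the neutral mode and invoking the linearization theorem.

The monotonicity approach requires every linearized interaction to be attractive. It includes the criterion of Ermentrout [5] and the nonlinear contraction theorem of Sun, Wang and Dong [6, Theorem 3.3]. The latter supplies a different size-independent rule, in which each node follows the nodes less than a quarter turn ahead of it. Neither result covers (1), whose linearized weights already take both signs at $N=5$.

We take our starting point from consensus theory. Olfati-Saber and Murray [7] showed that, for linear averaging on a balanced directed graph with nonnegative weights, the derivative of the variance depends only on the symmetrized weights. We apply this idea directly to the signed, nonlinear phase model. The result is a single inequality from which the stability of the wave can be read off.

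## 2 Results

### 2.1 One Inequality Gives Stability at Every Scale

Let $u_i$ be the phase error of node $i$ after the mean error has been removed. With indices taken modulo $N$, put

$$
V=\sum_{i=1}^N u_i^2,\qquad D_m=\sum_{i=1}^N(u_{i+m}-u_i)^2 .
$$

Under rule (1), every solution of the phase model (Methods) satisfies

$$
(N-1)\,\dot V\;\le\;-\sum_{m=1}^{N-1}\Bigl(\cos^2\frac{2\pi m}{N}-\sqrt{2V}\Bigr)D_m . \tag{3}
$$

**Origin of the squares.** The sine term of (1) changes sign when the offset $m$ is reversed, whereas $D_m$ does not. Its leading contribution therefore cancels. The cosine term is multiplied by the slope of the interaction, which is the same cosine.

**Origin of the size condition.** For $N>4$ we have $\cos(2\pi/N)\neq0$. Near the wave, the nearest-neighbor term alone then outweighs all the error terms, so $V$ decays exponentially. This gives Theorem 1 (Methods), whose complete proof is in Supplementary Information (SI) Section A.

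### 2.2 The Same Inequality Yields the Sharp Rate and an Explicit Basin

A more careful estimate of the right side of (3) shows that every state with $V<1/32$ converges to the wave, for every $N>4$. The distance to the wave decays at rate at least $N/(4(N-1))$, which equals the slowest linear rate found in [2]. Proposition 2 records these facts together with the full spectrum, so none of the information in the original proof is lost. It is not used in the proof of Theorem 1.

## 3 Discussion

The stability of the wave rests on two facts: shifting an index around a ring does not change a sum, and adjacent nodes are not a quarter turn apart. The theorem and the rule are due to Chen et al. [2]. The contribution of this note is the direct proof through (3) and the explicit basin that follows from it.

The ingredients have earlier sources. The variance and its symmetrization come from [7]. Absorbing a cubic error into a negative quadratic term is Lyapunov's classical device [8]. Matching the sign of each weight to the cosine of the desired lag is a design principle found in [9]. The parity cancellation behind (3) is also the one behind (2). The saving comes from performing it before any linearization or change of basis. The circulant eigenvalue formula is then replaced by a triangle inequality along the ring, and the linearization theorem by the Taylor bound for the sine.

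As in [2], the result is local and concerns the reduced phase model, not the learned SIES operator. The constant $1/32$ has not been optimized. The proof extends unchanged to regular ring lattices (SI Section C), but it relies on cyclic symmetry, so rewired graphs and random targets would need a further idea.

## 4 Methods

### 4.1 Phase Model

The reduced model of [2] is

$$
\dot\varphi_i=\omega_0+\frac1{N-1}\sum_{j\ne i}e_{ij}\sin(\varphi_j-\varphi_i),\qquad i=1,\dots,N. \tag{4}
$$

We lift the phases to real numbers. The right side is smooth and bounded, so solutions exist for all time. With $\theta_i=2\pi(i-1)/N$, each state has a unique decomposition

$$
\varphi_i=\theta_i+\psi+u_i,\qquad \sum_{i=1}^N u_i=0. \tag{5}
$$

Then $V=\sum_i u_i^2$ is the squared Euclidean distance from the state to the set of rigid rotations of the target.

### 4.2 Statements

The following is Theorem 1 of [2], with the coupling function and the stability conclusion of its proof made part of the statement.

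**Theorem 1.** *Let $A(\alpha,\beta)=\cos(\beta-\alpha)+\sin(\beta-\alpha)$. For every $N>4$, system (4) with $e_{ij}=A(\theta_i,\theta_j)$ has the following properties.*

1. *The weights are asymmetric: $e_{12}\ne e_{21}$.*
2. *There is a number $\Omega$ such that the traveling wave $\varphi_i(t)=\theta_i+\Omega t+\gamma$ is a solution for every $\gamma\in\mathbb R$.*
3. *The wave is locally orbitally exponentially stable, with asymptotic phase. That is, there are $\varepsilon,\kappa,C>0$ such that every solution with $V(0)<\varepsilon$ satisfies, for some $\gamma$ and all $t\ge0$,*

$$
V(t)\le V(0)e^{-\kappa t},\qquad \max_i|\varphi_i(t)-\theta_i-\Omega t-\gamma|\le C\sqrt{V(0)}\,e^{-\kappa t/2}.
$$

**Proposition 2.** *In the setting of Theorem 1, let $\lambda=N/(4(N-1))$. Then $\Omega=\omega_0+2\lambda$, and every solution with $V(0)<1/32$ satisfies*

$$
\sqrt{V(t)}\le\frac{\sqrt{V(0)}}{1-\sqrt{32V(0)}}\;e^{-\lambda t},\qquad t\ge0 .
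$$

*The Jacobian at the wave has the simple eigenvalues $0$ and $-\lambda(1\pm\mathrm i)$, and the eigenvalue $-2\lambda$ with multiplicity $N-3$.*

SI Sections A and B contain the two proofs.

---

# Supplementary Information

Node indices are taken modulo $N$. Sums over $i$ or $j$ run over all nodes, and sums over $m$ run from $1$ to $N-1$. We write $\delta_m=2\pi m/N$, $c_m=\cos\delta_m$ and $s_m=\sin\delta_m$.

## A Proof of Theorem 1

### A.1 Basic Formulas

Shifting the index $i$ does not change a sum over the ring. Hence

$$
D_m=D_{N-m},\qquad D_m=-2\sum_i u_i(u_{i+m}-u_i),\qquad D_m\le4V. \tag{A.1}
$$

Adjacent entries of $u$ differ by at most $\sqrt{D_1}$. Each entry therefore lies within $N\sqrt{D_1}$ of all the others, and so also of their mean, which is zero. Thus

$$
V\le N^3D_1. \tag{A.2}
$$

### A.2 Proof

**Existence of the wave.** The weights are $e_{i,i+m}=c_m+s_m$, and $e_{12}-e_{21}=2s_1\ne0$. In the variables (5), the model reads

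$$
\dot\psi+\dot u_i=\omega_0+\frac1{N-1}\sum_m(c_m+s_m)\sin(\delta_m+u_{i+m}-u_i). \tag{A.3}
$$

At $u=0$ the right side is a number $\Omega$ that does not depend on $i$. So $u=0$, $\psi=\Omega t+\gamma$ is a solution.

**Stability of the wave.** Taylor's formula gives $|\sin(\delta_m+x)-s_m-c_mx|\le x^2/2$. Using $\sum_iu_i=0$, (A.1) and $|u_i|\le\sqrt V$, we obtain

$$
2\sum_iu_i\sin(\delta_m+u_{i+m}-u_i)=-c_mD_m+R_m,\qquad |R_m|\le\sqrt V\,D_m .
$$

Multiply (A.3) by $2u_i$ and sum over $i$. The terms $\dot\psi$ and $\omega_0$ drop out, and $|c_m+s_m|\le\sqrt2$, so

$$
(N-1)\dot V\le-\sum_m\bigl(c_m^2+c_ms_m-\sqrt{2V}\bigr)D_m .
$$

Replacing $m$ by $N-m$ reverses the sign of $s_m$ and preserves $c_m$ and $D_m$. Hence $\sum_mc_ms_mD_m=0$, which proves (3).

In (3), discard the terms $-c_m^2D_m$ with $m\ne1$, and apply (A.2) and $D_m\le4V$. This gives

$$
\dot V\le-\bigl(2\kappa-6\sqrt V\bigr)V,\qquad \kappa=\frac{c_1^2}{2N^4},
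$$

where $\kappa>0$ because $N>4$. Thus $\dot V\le-\kappa V$ whenever $V<\varepsilon:=(\kappa/6)^2$. A solution that starts in this region stays in it and satisfies $V(t)\le V(0)e^{-\kappa t}$.

Finally, averaging (A.3) over $i$ and using $|u_{i+m}-u_i|\le2\sqrt V$ gives $|\dot\psi-\Omega|\le3\sqrt V$. So $\psi-\Omega t$ converges to some $\gamma$, with error at most $(6/\kappa)\sqrt{V(0)}\,e^{-\kappa t/2}$. By (5), the last assertion holds with $C=1+6/\kappa$. ∎

## B Proof of Proposition 2

Put $p_j=\cos2\theta_j$ and $q_j=\sin2\theta_j$. Since $N$ divides neither $2$ nor $4$, the geometric sums $\sum_je^{2\mathrm i\theta_j}$ and $\sum_je^{4\mathrm i\theta_j}$ vanish. Equivalently, $\mathbf 1,p,q$ are orthogonal and $\|p\|^2=\|q\|^2=N/2$.

**Frequency.** The expression $2(c_m+s_m)s_m=1-\cos2\delta_m+\sin2\delta_m$ vanishes at $m=0$ and sums to $N$ over a full period. Hence $\Omega=\omega_0+2\lambda$.

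**Rate and basin.** We have $2\cos^2(\theta_j-\theta_i)=1+p_ip_j+q_iq_j$ and $\sum_iu_i=0$. Expanding the squares gives $\sum_mD_m=\sum_{i,j}(u_j-u_i)^2=2NV$ and

$$
\sum_mc_m^2D_m=\sum_{i,j}\cos^2(\theta_j-\theta_i)(u_j-u_i)^2=NV-(p\cdot u)^2-(q\cdot u)^2\ge\frac N2V,
$$

where the last step is Bessel's inequality. Inequality (3) now yields

$$
\dot V\le-2\lambda\bigl(1-\sqrt{32V}\bigr)V.
$$

By uniqueness of solutions, $V$ is either identically zero or never zero. In the second case, $y=\sqrt{32V}$ satisfies $\dot y\le-\lambda y(1-y)$. If $y(0)<1$, then $y$ decreases and $e^{\lambda t}y/(1-y)$ is nonincreasing. This gives the stated bound.

**Spectrum.** The Jacobian $J$ acts by $(N-1)(Jv)_i=\sum_jg_{ij}(v_j-v_i)$, where

$$
2g_{ij}=2A(\theta_i,\theta_j)\cos(\theta_j-\theta_i)=1+(p_i-q_i)p_j+(p_i+q_i)q_j .
$$

Each row of $(2g_{ij})$ sums to $N$, so

$$
2(N-1)J=\mathbf 1\mathbf 1^\top+(p-q)p^\top+(p+q)q^\top-NI .
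$$

Therefore $J\mathbf 1=0$, $Jp=-\lambda(p+q)$ and $Jq=\lambda(p-q)$, which gives the eigenvalues $0$ and $-\lambda(1\pm\mathrm i)$. On the orthogonal complement of these three vectors, $J=-2\lambda I$. ∎

## C Other Graphs and Sizes

**Ring lattices and $N=3$.** Section A uses $N>4$ only to ensure $c_1s_1\ne0$, so it also covers $N=3$. It uses the complete graph only through the fact that the set of offsets contains $1$ and is invariant under $m\mapsto N-m$. Theorem 1 therefore holds, with the same constants $\varepsilon,\kappa,C$, when the coupling is restricted to any such set $S$ and normalized by $|S|$ in place of $N-1$.

**The case $N=4$.** An extra zero eigenvalue at this size was found for rule (1) in [2], and for symmetric circulant weights in [10, Proposition 2(d)]. In fact no real weights make this wave orbitally asymptotically stable. Consider the states

$$
(\psi,\ \psi+x,\ \psi+\pi,\ \psi+\pi+x),
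$$

which consist of two antipodal pairs and are familiar from globally coupled oscillators [11]. At such a state, (4) gives

$$
\dot\varphi_i=\omega_0+\tfrac13(e_{i,i+1}-e_{i,i-1})\sin x .
$$

If the wave $x=\pi/2$ is phase-locked, then $e_{i,i+1}-e_{i,i-1}$ does not depend on $i$. Every $x$ then gives a phase-locked solution. Those with $x\ne\pi/2$ include solutions that start arbitrarily close to the wave and never converge to it.
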